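# Crossing the Determinant Barrier by Sharing Weights and Then Unsharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2021) train a deep network by first sharing weights across layers and then untying them. For deep linear networks, they prove convergence when the target is close to a positive definite matrix. We study how far this guarantee can be extended, for gradient flow on the square loss with depth $L\ge3$ and width $d\ge2$.

For almost every pair of a target and a symmetric positive definite initial weight, every sufficiently short positive period of sharing leads to zero loss. This includes targets with negative determinant. On those targets, training from the same start fails if the weights are never shared and, at even depth, also if they are always shared. Sharing for a time $\tau\to0$ crosses this barrier in time $\Theta(\tau^{1-L/2})$.

We also prove two limitations. From the exact identity in width two, a target with negative determinant can be learned if and only if the depth is odd and the target is not symmetric. In every width $d\ge2$, there is an open set of targets on which training from near the identity takes time $\exp(\Omega(L^{3/4}))$, whatever the untying point.

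## 1. Introduction

Many deep models repeat a single module. Yang et al. (2021) observed that BERT trains best when the repeated modules share weights for a short initial period and are then released. This schedule outperforms both of its extremes, never sharing and always sharing.

Their deep linear analysis does not separate the schedule from those extremes. Their fast rate concerns positive definite targets and identity initialization, where shared and unshared training follow the same trajectory. Their other convergence theorem covers a neighborhood of the positive definite cone. This leaves two questions. Can the schedule learn targets that neither extreme can learn? Can a good untying point make it fast on general targets?

In this paper, we answer yes to the first question and no to the second. Unshared gradient flow conserves the imbalance between adjacent layers. When the imbalance is zero, the determinant of the network cannot change sign, which excludes half of all targets. Shared training does not conserve the imbalance. We show that the imbalance it creates generically singles out one layer, which can pass through a singular matrix after untying. From a near-identity start, however, all layers remain too similar for this to happen quickly on an open set of targets.

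Section 2 sets up the dynamics and the barrier. Section 3 states the results, starting with a two-dimensional example. Section 4 covers related work and Section 5 concludes. The proofs are in Appendix A.

## 2. Weight Sharing and the Determinant Barrier

**Training dynamics.** Throughout, $L\ge3$ and $d\ge2$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $[A,B]=AB-BA$. For layers $W_1,\dots,W_L$ and a target $\Phi$ in $\mathbb R^{d\times d}$, let $W_{j:i}=W_j\cdots W_i$ and
$$
P=W_{L:1},\qquad E=P-\Phi,\qquad \mathcal R=\tfrac12|E|^2,\qquad G_l=W_{L:l+1}^\top EW_{l-1:1}^\top .
$$
All layers start at the same matrix $W_0$. Given an untying point $\tau\in[0,\infty]$, the continuous-time form of Algorithm 1 of Yang et al. is
$$
\dot W_l=-\bar G:=-\frac1L\sum_{k=1}^LG_k\quad(t<\tau),\qquad \dot W_l=-G_l\quad(t\ge\tau). \tag{1}
$$
We write $W(t)$ for the common weight when $t\le\tau$. The singular values of $\Phi$ are $\sigma_1\ge\dots\ge\sigma_d$. We call $\Phi$ *simple* if they are distinct and positive.

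**Fact 1** (Bah et al., 2022, Lemma 2 and Theorem 5). *The unshared flow is bounded, converges to a critical point, and conserves each imbalance $W_{l+1}^\top W_{l+1}-W_lW_l^\top$.*

**The barrier.** Suppose $\det\Phi<0$. If $\det P\ge0$, the segment from $P$ to $\Phi$ contains a singular matrix, so $\mathcal R\ge\sigma_d^2/2$. Define the *escape time*
$$
T(\tau)=\inf\{t:\mathcal R(t)<\sigma_d^2/2\}.
$$
For a symmetric $W_0\succ0$, the following three methods never escape.

1. *Never sharing.* Every layer stays invertible, by (6) in the appendix.
2. *Always sharing, with $L$ even.* Here $\det P=(\det W)^L\ge0$.
3. *Sharing a weight that is forced to be symmetric, then untying.* This is the variant in Theorem 2 of Yang et al. In an eigenbasis of $W$, its eigenvalues satisfy $\dot w_i=-w_i^{L-1}E_{ii}$ and stay positive. After untying we are in case 1.

**What sharing changes.** At the untying point, every imbalance equals $D(\tau)=[W(\tau)^\top,W(\tau)]$, and it keeps this value afterwards. For symmetric $W_0$ we have $\dot D(0)=[W_0,\dot W(0)-\dot W(0)^\top]$. Inserting (1) gives a telescoping sum, so
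$$
D(\tau)=\frac{\tau}{L}\,[W_0^L,\Phi-\Phi^\top]+O(\tau^2). \tag{2}
$$
For $W_0=I$ we have $W(\tau)=I+\tau(\Phi-I)+O(\tau^2)$, so
$$
D(\tau)=\tau^2[\Phi^\top,\Phi]+O(\tau^3). \tag{3}
$$
A nonzero imbalance does not by itself guarantee an escape, as our first result shows.

## 3. Theoretical Results

### 3.1 An Illustrative Example

For identity initialization in width two, we can decide for every target whether the barrier can be crossed.

**Theorem 1** (The parity of the depth decides). *Let $d=2$, $L\ge3$, $W_0=I$ and $\det\Phi<0$.*

*(a) If $L$ is even or $\Phi$ is symmetric, then $T(\tau)=\infty$ for every $\tau\in[0,\infty]$.*

*(b) If $L$ is odd and $\Phi$ is not symmetric, then $P(t)\to\Phi$ for every sufficiently small $\tau>0$, and $T(\tau)=\Theta(\tau^{2-L})$ as $\tau\to0$.*

A reflection symmetry forces layers $l$ and $L+1-l$ to have equal determinants. Only an unpaired middle layer can therefore change the sign of $\det P$. In case (b), we show that brief sharing always selects that layer.

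### 3.2 Brief Sharing Learns Almost Every Target

The earlier guarantee is the following.

**Fact 2** (Yang et al., 2021, Theorem 2). *Suppose $|\Phi-\Phi_0|\le\sigma_{\min}(\Phi_0)/3$ for some $\Phi_0\succ0$. Then sharing a symmetric weight from the identity and untying it converges to $\Phi$, for suitable training parameters.*

By Theorem 1(a), no extension to almost all targets holds at the exact identity for all widths and depths. It does hold if the initialization is generic and the shared weight is free to become nonsymmetric.

**Theorem 2** (Generic convergence and sharp escape time). *Fix $d\ge2$ and $L\ge3$. For Lebesgue-almost every pair $(\Phi,W_0)$ with $W_0$ symmetric positive definite, there is $\tau_0>0$ such that $P(t)\to\Phi$ for every $\tau\in(0,\tau_0)$.*

*If in addition $\det\Phi<0$, there are $c,C>0$ such that, for these $\tau$ and all $\varepsilon\in(0,1)$,*
$$
T(\tau)\ge c\,\tau^{1-L/2},\qquad \mathcal R(t)\le\varepsilon\quad\text{for }t\ge C\big(\tau^{1-L/2}+\log(1/\varepsilon)\big).
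$$
*The constants $\tau_0,c,C$ depend on $\Phi$, $W_0$ and $L$.*

**Remark 1.** One may draw $W_0$ from any density on the symmetric matrices supported arbitrarily close to $I$. The initial imbalance is then exactly zero, so the randomness alone does not remove the barrier. At even depth, for almost every target with negative determinant, both extremes fail while brief sharing succeeds almost surely.

The proof follows the unshared flow to the best approximation of $\Phi$ of rank $d-1$. Near that saddle, $D(\tau)$ separates the smallest singular values of the layers. The first-order gaps are analytic functions on a connected set of pairs $(\Phi,W_0)$, so one example shows that ties have measure zero.

### 3.3 No Untying Point Makes the Crossing Fast

Yang et al. compare sharing with the zero-asymmetric initialization $W_1=\dots=W_{L-1}=I$, $W_L=0$.

**Fact 3** (Wu et al., 2019; Yang et al., 2021, Theorem 1). *Unshared gradient flow from the zero-asymmetric initialization satisfies $\mathcal R(t)\le e^{-2t}\mathcal R(0)$ for every target. Shared gradient flow from the identity satisfies $\mathcal R(t)\le e^{-2L\min(1,\sigma_d^2)t}\mathcal R(0)$ for every symmetric $\Phi\succ0$.*

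One negative eigenvalue reverses this comparison, even if the untying point is tuned to the target and the depth.

**Theorem 3** (Lower bound in the depth). *Fix $d\ge2$.*

*(a) Let $\Phi_0=\operatorname{diag}(m_1,\dots,m_d)$ with $m_1>\dots>m_{d-1}>-m_d>0$. There is $r>0$ with the following property. For each $\Phi$ with $|\Phi-\Phi_0|\le r$ there are $c,L_0>0$ such that, whenever $L\ge L_0$ and $|W_0-I|\le r/L$,*
$$
\inf_{\tau\in[0,\infty]}T(\tau)\ge\exp(cL^{3/4}).
$$

*(b) For every simple $\Phi$ with $\det\Phi<0$ and every $r>0$, there are $c,L_0>0$ such that, whenever $L\ge L_0$, $|W_0-I|\le r/L$ and $\tau\le cL$,*
$$
T(\tau)\ge\exp\big(cL/\sqrt{1+\tau}\big).
$$

Here $W_0$ need not be symmetric. The targets in (a) form a ball independent of $L$, and Theorem 2 applies to almost all of them. They are therefore learnable by the method, but not in polynomial time from this range of initializations.

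## 4. Related Work

Bartlett et al. (2018) show that identity initialization learns positive definite targets and fails on symmetric targets with a negative eigenvalue. Arora et al. (2019a) prove convergence from approximately balanced weights whose loss is already below $\sigma_d^2/2$. Our last stage uses their idea. Razin and Cohen (2020) use the conservation of the determinant's sign under balanced gradient flow. Bah et al. (2022) prove that almost every initialization converges to a minimizer among matrices of some rank, which is left undetermined. Shared initializations form a null set, so that theorem does not apply to them. Luo et al. (2025) treat depth four and targets with equal singular values. Their real balanced initialization fails with probability at least one half.

Imbalance is known to help when it is built into the initialization, as in Wu et al. (2019). The general-depth bounds of Min et al. (2023) and Al Mamun et al. (2027) assume semidefinite imbalances. The imbalance created by sharing has trace zero, so it is indefinite whenever it is nonzero. Shamir (2019) proves exponential lower bounds in the depth for unshared scalar networks and gives experiments for larger widths. Theorem 3(a) must also control the imbalance created during an arbitrarily long shared phase, which has no scalar counterpart.

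Our equations for the singular vectors follow Arora et al. (2019b). The quotient used in Lemma 2 is modeled on the control function of Kurdyka et al. (2000). Luo et al. (2025) use a different monotone measure of alignment between left and right singular vectors.

## 5. Conclusion

For deep linear gradient flow from a generic positive definite weight, sharing and then unsharing converges for almost every target. At even depth, it succeeds on targets where both of its extremes fail. Its speed on positive definite targets does not extend: from near the identity, no untying point gives polynomial time on an open set of targets.

We have not determined which targets are learned from the exact identity when $d\ge3$, or whether the exponent $3/4$ is optimal. Our results concern gradient flow and make no claim about finite step sizes or nonlinear networks.

## References

- S. M. A. Al Mamun, Z. R. Prapti, M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420, 2027.
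- S. Arora, N. Cohen, N. Golowich, W. Hu. A convergence analysis of gradient descent for deep linear neural networks. ICLR, 2019a.
- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019b.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022. Numbering as in arXiv:1910.05505.
- P. Bartlett, D. Helmbold, P. Long. Gradient descent with identity initialization efficiently learns positive definite linear transformations by deep residual networks. ICML, 2018.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, 2000.
- M. Luo, W. Xu, X. Gao, M. Fazel, S. S. Du. Global convergence of four-layer matrix factorization under random initialization. arXiv:2511.09925, 2025.
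- H. Min, R. Vidal, E. Mallada. On the convergence of gradient flow on multi-layer linear models. ICML, 2023.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
- L. Wu, Q. Wang, C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.
- S. Yang, L. Hou, X. Song, Q. Liu, D. Zhou. Speeding up deep model training by sharing weights and then unsharing. arXiv:2110.03848, 2021.

## A. Proofs of Section 3

The positive constants $c,C$ may change from line to line and never depend on $t$ or $\tau$. They may depend on $L$, except in Section A.5.

### A.1 Technical Lemmas

Let $\Phi=\sum_i\sigma_iu_iv_i^\top$ be simple. For $\mathcal J\subseteq\{1,\dots,d\}$, put
$$
P_{\mathcal J}=\sum_{i\in\mathcal J}\sigma_iu_iv_i^\top,\qquad \mathcal R_{\mathcal J}=\tfrac12\sum_{i\notin\mathcal J}\sigma_i^2,\qquad g(P)=|P^\top E|+|EP^\top|.
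$$
For $P$ near $P_{\mathcal J}$, take a singular value decomposition $P=U\Sigma V^\top$ and set $F=U^\top\Phi V-\Sigma$. Split the indices into a block $b$, holding the $|\mathcal J|$ large singular values, and a block $s$, holding the small ones. Let $\chi^2=|F|^2-|F_{ss}|^2$.

**Lemma 1.** *The zeros of $g$ are the matrices $P_{\mathcal J}$. Near $P_{\mathcal J}$, the block $F_{ss}$ has a bounded inverse, $\chi+|\Sigma_s|\le Cg$, and*
$$
\mathcal R-\mathcal R_{\mathcal J}=-\operatorname{tr}(\Sigma_sF_{ss})+O(\chi^2+|\Sigma_s|^2).
$$

*Proof.* We have $g=|\Sigma F|+|F\Sigma|$. Thus $g=0$ exactly when each nonzero singular triple of $P$ is a singular triple of $\Phi$. Near $P_{\mathcal J}$, the same formula gives $\chi\le Cg$.

Let $N=U^\top\Phi V$. Then $N_{bb}=\Sigma_b+O(\chi)$ and the off-diagonal blocks of $N$ are $O(\chi)$. So the singular values of $N_{ss}$ are close to $\{\sigma_i\}_{i\notin\mathcal J}$. This bounds $F_{ss}^{-1}$ and gives $|\Sigma_s|\le Cg$.

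The diagonal blocks of $N^\top N$ have separated spectra. Its off-diagonal blocks therefore shift the eigenvalues by only $O(\chi^2)$, and $|N_{ss}|^2=2\mathcal R_{\mathcal J}+O(\chi^2)$. Now expand $2\mathcal R=\chi^2+|N_{ss}-\Sigma_s|^2$. ∎

**The flow without sharing.** For the rest of Section A.1, let $\tau=0$ and $W_0\succ0$. All imbalances vanish. As long as the layers are invertible, we can therefore write $W_l=Q_lHQ_{l-1}^\top$ with $H\succ0$, $Q_l\in SO(d)$ and $Q_0=I$. Put $Q=Q_L$, $M=Q^\top\Phi$, $F=M-H^L$ and $\Omega_l=Q_l^\top\dot Q_l$. In an eigenbasis of $H$, this $F$ agrees with the one above. The flow reads
$$
\Omega_lH+\dot H-H\Omega_{l-1}=H^{L-l}FH^{l-1}. \tag{4}
$$
Subtract the transpose and sum over $l$. Together with the derivative of $Y=H^2=W_1^\top W_1$, this gives
$$
\dot Q=Q\,K_H(M-M^\top),\qquad \dot Y=Y^{L/2}M+M^\top Y^{L/2}-2Y^L. \tag{5}
$$
Here $K_H(X)$ is the solution $\Omega$ of $H\Omega+\Omega H=\sum_lH^{L-l}XH^{l-1}$. In an eigenbasis of $H$, with eigenvalues $s_i$, it multiplies entry $(i,j)$ by
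$$
\frac{\sum_{l=1}^Ls_i^{L-l}s_j^{l-1}}{s_i+s_j}\asymp(s_i+s_j)^{L-2}.
$$
So $K_H$ is positive definite and extends continuously to $H\succeq0$. In particular,
$$
\frac{d}{dt}\operatorname{tr}M=\tfrac12\langle K_H(M-M^\top),M-M^\top\rangle\ge0 .
$$
The diagonal of (4) gives $\dot s_i=s_i^{L-1}F_{ii}$. Since $F$ is bounded,
$$
s_{\min}(t)^{L-2}\ge c/(1+t). \tag{6}
$$
Hence the layers stay invertible. The pair $(M,H)$ follows an autonomous system started at $(\Phi,W_0)$.

**Lemma 2.** *If $\Phi$ is simple, then $(M,H)$ converges to a pair $(M_*,H_*)$ in which $M_*$ is symmetric and $H_*^L$ is its positive part. The convergence of $M$ is exponential.*

*Proof.* By Fact 1 and Lemma 1, $H\to H_*$ and $P\to P_{\mathcal J}$ for some $\mathcal J$. If $H_*$ is invertible, then $M\to H_*^L$ and we go directly to Step 3.

*Step 1: the small block is negative definite along a sequence.* Put
$$
f=\mathcal R-\mathcal R_{\mathcal J}\ge0,\qquad \nu=|H_s|^2,\qquad a=-\operatorname{tr}(H_s^LF_{ss}),\qquad X_l=H_s^{L-l}F_{ss}H_s^{l-1},
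$$
and $\Delta=\sum_l|X_l+(a/\nu)H_s|^2$. Note that $\langle X_l,H_s\rangle=-a$. For large $t$, equation (4) and Lemma 1 give
$$
\dot\nu=-2a,\qquad f=a+O(\chi^2+\nu^L),\qquad -\dot f\ge c\chi^2+La^2/\nu+\Delta .
$$
They also give $-\dot f\ge|X_1|^2\ge c\nu^{L-1}$, so $\nu^{L-1}$ is integrable. Since $|a|/\nu\le C\nu^{L/2-1}\to0$, the quotient $\psi=f/\nu^{L/2}$ satisfies
$$
\dot\psi=\nu^{-L/2}(\dot f+Lfa/\nu)\le-\nu^{-L/2}(c\chi^2+\Delta)+C\nu^{L-1}.
$$
Thus $\psi$ is bounded and $\int\nu^{-L/2}(\chi^2+\Delta)\,dt<\infty$.

Boundedness of $\psi$ gives $|\nabla\mathcal R|^2=-\dot f\ge cf^{2-2/L}$. Hence $f\le Ct^{-L/(L-2)}$, and the remaining length of the trajectory is at most $Cf^{1/L}$. That length is at least $\sqrt\nu$, because the small singular values of $W_1$ tend to zero. We conclude that $\psi\ge c$ and, by (6), that $\nu\le Cs_{\min}^2$.

By (6) again, $\int\nu^{L/2-1}dt=\infty$. So $(\chi^2+\Delta)/\nu^{L-1}\to0$ along some sequence of times tending to infinity. Along a subsequence, $H_s/\sqrt\nu\to\hat H\succ0$ and $a/\nu^{L/2}\to\hat a>0$. The term $l=1$ of $\Delta$ then gives $F_{ss}\to-\hat a\hat H^{2-L}\prec0$.

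*Step 2: convergence of $M$.* Every limit point of $M$ has the form $H_*^L\oplus N$ on $\operatorname{ran}H_*\oplus\ker H_*$. All of them have the same $N^\top N$, because $M^\top M=\Phi^\top\Phi$. They have the same trace, because $\operatorname{tr}M$ is monotone. By Step 1, $\operatorname{tr}N=-\operatorname{tr}(N^\top N)^{1/2}$. This forces $N=-(N^\top N)^{1/2}$, so the limit point is unique and has the stated form.

*Step 3: the rate.* Now $Q\to Q_*$ as well. Write $Q=Q_*e^\omega$ with $\omega$ skew, so that $M=e^{-\omega}M_*$. Let $m_i$ be the eigenvalues of $M_*$. On skew matrices, the operator $B\omega=\omega M_*+M_*\omega$ has eigenvalues $m_i+m_j$ for $i<j$. It is invertible because the $|m_i|$ are distinct. We have
$$
M-M^\top=-B\omega+O(|\omega|^2),\qquad 0\le\operatorname{tr}M_*-\operatorname{tr}M=\tfrac14\langle B\omega,\omega\rangle+O(|\omega|^3).
$$
Since $B$ is negative definite on the block of $\ker H_*$, the inequality forces the other blocks of $\omega$ to have norm at least $c|\omega|$. On those blocks $K_{H_*}$ is positive definite. Hence $\frac d{dt}\operatorname{tr}M\ge c|\omega|^2$ for large $t$.

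It follows that $\operatorname{tr}M_*-\operatorname{tr}M$ and $\int_t^\infty|\omega|^2$ decay exponentially. Since $|\dot\omega|\le C|\omega|$, so does $|\omega|^2$. ∎

**Lemma 3.** *For almost every $(\Phi,W_0)$, the eigenvalues of $M_*$ satisfy $m_i+m_j>0$ for all $i\ne j$.*

*Proof.* Fix a simple $\Phi$, and allow any initial value $Q(0)\in SO(d)$ in (5). Lemma 2 still applies, with target $Q(0)^\top\Phi$. There are finitely many possible limits, since $M_*^2=\Phi^\top\Phi$. Fix one for which $B$ has a negative eigenvalue. We show that the states $(Q,Y)$ converging to it form a null set.

The function $\varphi(y)=|y|^{L/2}$ is $C^1$. So the right side of the $Y$ equation is $C^1$, and its derivative is given by the divided differences $\varphi^{[1]}$ (Bhatia, 1997, Theorem V.3.3). At the limit, its derivative in $Y$ multiplies entry $(i,j)$ by
$$
-\varphi^{[1]}(s_i^2,s_j^2)\,(|m_i|+|m_j|)\le0 .
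$$
For each integer $k\ge1$, there is therefore a small closed ball around the limit, in the coordinates $(\omega,Y)$, in which the difference of any two solutions satisfies
$$
\frac d{dt}|\Delta Y|^2\le\frac1{2k}|\Delta Y|^2+C|\Delta Y||\Delta\omega| .
$$

Let $Z_{k,t_0}$ be the set of states at time $t_0$ whose solutions, for all $t\ge t_0$, stay in this ball and satisfy $|\omega|\le e^{-t/k}$ and $s_{\min}\ge t^{-2}$. On such solutions $K_H\succeq ct^{-2L}$. The Lipschitz constant of $Y\mapsto K_H$ is $O(t^6)$: solving the equation for $K_H$ costs two inverse powers of $s_{\min}$, and the square root costs one.

By (5), $\dot\omega$ equals $-K_HB\omega$ plus a remainder that is smooth in $\omega$, linear in $K_H$, and $O(|\omega|^2)$. For two solutions from $Z_{k,t_0}$ we thus have
$$
\frac d{dt}\Delta\omega=-K_HB\Delta\omega+O\big(t^6e^{-t/k}(|\Delta\omega|+|\Delta Y|)\big).
$$
The function $\mathcal V=-\langle B\Delta\omega,\Delta\omega\rangle-e^{-t/k}|\Delta Y|^2$ then satisfies
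$$
\dot{\mathcal V}\ge\big(ct^{-2L}-Ct^6e^{-t/k}\big)|\Delta\omega|^2+\frac{e^{-t/k}}{2k}|\Delta Y|^2-Ct^6e^{-t/k}|\Delta\omega||\Delta Y| .
$$
The constants do not depend on the two solutions. If $t_0$ is large in terms of $k$, the right side is nonnegative. Since $\mathcal V\to0$, we get $\mathcal V(t_0)\le0$.

Consequently, $Z_{k,t_0}$ has at most one point on each line along which $Y$ is fixed and $\omega$ moves in a negative eigendirection of $B$. This closed set is therefore null. By Lemma 2 and (6), every solution converging to our limit lies in such a set, for some integers $k,t_0$. Flow maps are local diffeomorphisms, so the initial states of these solutions form a null set.

Finally, $(M,H)$ depends only on $(Q(0)^\top\Phi,H(0))$. Integrating over $\Phi$ and using the rotation invariance of Lebesgue measure proves the lemma. ∎

Let $\Gamma$ be the set of pairs $(M_*,H_*)$ as in Lemma 2 whose eigenvalues satisfy $m_1>\dots>m_{d-1}>-m_d>0$. Let $\mathcal G$ be the set of pairs $(\Phi,W_0)$ whose limit lies in $\Gamma$. Since $\det M_*=\det\Phi$, Lemma 3 has two consequences:

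- For almost every pair with $\det\Phi>0$, we have $M_*\succ0$ and $P\to\Phi$.
- Almost every pair with $\det\Phi<0$ belongs to $\mathcal G$.

**Singular vectors.** When the $s_i$ are distinct, write $W_l=O_lSO_{l-1}^\top$ with $S=\operatorname{diag}(s_i)$ and $O_l\in SO(d)$. Put $\Theta_l=O_l^\top\dot O_l$. Let $\tilde M=O_L^\top\Phi O_0$ have diagonal entries $\tilde m_i$ and off-diagonal part $z$. The flow becomes
$$
\Theta_lS+\dot S-S\Theta_{l-1}=S^{L-l}(\tilde M-S^L)S^{l-1}.
$$
Substitution shows that it is solved by
$$
\dot s_i=s_i^{L-1}(\tilde m_i-s_i^L),\qquad (\Theta_l)_{ij}=\frac{s_i^{L-l}s_j^lz_{ij}+s_i^ls_j^{L-l}z_{ji}}{s_j^2-s_i^2},\qquad \dot{\tilde M}=\tilde M\Theta_0-\Theta_L\tilde M. \tag{7}
$$

**Lemma 4.** *The set $\mathcal G$ is open and connected. On $\mathcal G$, the frames $O_l$ and the values $s_1,\dots,s_{d-1}$ converge exponentially. With $n_l=O_l(\infty)e_d$, the projectors $n_ln_l^\top$ are real analytic functions of $(\Phi,W_0)\in\mathcal G$.*

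*Proof.* A point of $\Gamma$ gives an equilibrium of (7), with $z=0$, $s_i^L=\tilde m_i$ for $i<d$, and $s_d=0$. The system is holomorphic near it. Up to terms $O(|z|^2)$, the $\tilde m_i$ are constant and
$$
\begin{aligned}
\tfrac d{dt}(z_{ij}+z_{ji})&=-\frac{(\tilde m_i-\tilde m_j)(s_i^L+s_j^L)}{s_i^2-s_j^2}\,(z_{ij}+z_{ji}),\\
\tfrac d{dt}(z_{ij}-z_{ji})&=-\frac{(\tilde m_i+\tilde m_j)(s_i^L-s_j^L)}{s_i^2-s_j^2}\,(z_{ij}-z_{ji}),\\
\tfrac d{dt}(\tilde m_i-s_i^L)&=-Ls_i^{2L-2}(\tilde m_i-s_i^L)\qquad(i<d).
\end{aligned}
$$
All these coefficients are strictly negative at the equilibrium. Moreover, $\frac d{dt}s_d^{2-L}=(L-2)(s_d^L-\tilde m_d)$ has real part at least $c$ nearby.

Take complex initial data close to the equilibrium, with $\operatorname{Re}s_d^{2-L}$ large. While the solution remains nearby, $z$ and $\tilde m_i-s_i^L$ for $i<d$ decay at a uniform exponential rate. Each $\tilde m_i$ moves by $O(|z(0)|^2)$, and $\operatorname{Re}s_d^{2-L}$ increases. So the solution remains nearby forever, and $s_d\to0$.

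The $\Theta_l$ decay exponentially, uniformly in the initial data. Thus $O_l(\infty)$ is a uniform limit of holomorphic functions, and is holomorphic. Every trajectory from $\mathcal G$ enters such a neighborhood at a finite time. At that time, its singular values and frames are locally analytic in $(\Phi,W_0)$. This proves everything except connectedness.

The set $\Gamma$ is a continuous image of $SO(d)$ times a convex cone, so it is connected. Each of its points is the center of a ball whose intersection with $\{H\succ0\}$ is convex and lies in $\mathcal G$. For nearby centers these sets overlap, so they all lie in one component of $\mathcal G$. Each point of $\mathcal G$ is joined to one of them by its own trajectory. ∎

### A.2 Crossing the Barrier

We first record how training finishes.

**Lemma 5.** *Fix $\Phi$, $W_0$ and $\eta>0$. Once $t\ge\tau$ and $\mathcal R(t)\le\sigma_d^2/2-\eta$, the loss decays exponentially, at a rate uniform in $\tau\in[0,1]$.*

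*Proof.* The product and the imbalances are bounded uniformly in $t$ and $\tau$, and hence so are the layers. Otherwise, rescaling would give in the limit a nonzero balanced network with zero product, whereas balanced networks satisfy $\|P\|=\|W_l\|^L$. (Al Mamun et al., 2027, also use this argument.) Since $\sigma_{\min}(P)\ge\sigma_d-|E|\ge c$, we get
$$
-\dot{\mathcal R}\ge|G_1|^2\ge|P^\top E|^2/\|W_1\|^2\ge c\mathcal R. \qquad∎
$$

**Lemma 6.** *Let $(\Phi,W_0)\in\mathcal G$. Suppose that $D(\tau)=\delta\,(D_1+o(1))$ as $\tau\to0$, where $\delta=\delta(\tau)>0$ tends to zero. Suppose also that*
$$
\gamma_l=\sum_{k=1}^{l-1}n_k^\top D_1n_k,\qquad l=1,\dots,L,
$$
*has a unique minimizing index. Then, for all small $\tau>0$, we have $T(\tau)\ge c\delta^{1-L/2}$, and $\mathcal R(t)\le\varepsilon$ for $\varepsilon\in(0,1)$ and $t\ge C(\delta^{1-L/2}+\log(1/\varepsilon))$.*

*Proof.* We work in a small ball $\mathcal U$ around the limit $(W_1^*,\dots,W_L^*)$ of the flow with $\tau=0$. Put $f=\mathcal R-\sigma_d^2/2$.

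*Step 1: local coordinates.* Write
$$
O_L(\infty)^\top P\,O_0(\infty)=\begin{pmatrix}A&b_1\\ b_2^\top&\zeta\end{pmatrix},\qquad y=\big(A-\operatorname{diag}(\sigma_1,\dots,\sigma_{d-1}),\,b_1,\,b_2\big).
$$
Let $x_1=\det W_1/\det A$ and $x_l=\det W_l$ for $l\ge2$. Then $|x_l|\asymp\sigma_{\min}(W_l)$ and $p:=\prod_lx_l=\zeta-b_2^\top A^{-1}b_1$. The loss is
$$
\mathcal R=\tfrac12(p+\sigma_d)^2+q,\qquad q=\tfrac12|y|^2+(p+\sigma_d)\,b_2^\top A^{-1}b_1+\tfrac12(b_2^\top A^{-1}b_1)^2 .
$$
Since $\sigma_d<\sigma_{d-1}$, we have $q\asymp|y|^2$, $|\partial_yq|\asymp|y|$ and $\partial_pq=O(|y|^2)$.

The map from the weights to $(y,x)$ is a submersion at the center of $\mathcal U$. Indeed, varying $W_1$ and $W_L$ produces every variation of $y$, and varying $W_l$ along $n_ln_{l-1}^\top$ changes $x_l$ alone. As $|f|\le C(|y|^2+|p|)$, it follows that
$$
|\nabla\mathcal R|\asymp|y|+\max_l\prod_{k\ne l}|x_k|\ \ge\ c|f|^{1-1/L}\qquad\text{in }\mathcal U. \tag{8}
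$$

*Step 2: one layer is singled out.* After untying, $W_{l+1}^\top W_{l+1}=W_lW_l^\top+D(\tau)$. Along the segment between these two Gram matrices, the smallest eigenvalue is simple and its eigenvector is close to $\pm n_l$. Integrating the derivative of that eigenvalue gives
$$
\sigma_{\min}(W_{l+1})^2-\sigma_{\min}(W_l)^2=\delta\,(n_l^\top D_1n_l+o(1)),
$$
where $o(1)$ tends to zero as $\mathcal U$ shrinks and $\tau\to0$. So every layer except the minimizer of $\gamma$ has $|x_l|\ge c\sqrt\delta$. By (8),
$$
-\dot f\ge c\big(|f|^{2-2/L}+\delta^{L-1}\big)\qquad\text{in }\mathcal U. \tag{9}
$$

*Step 3: the upper bound.* By (8), the length traveled in $\mathcal U$ while $|f|\le\eta$ is at most $C\eta^{1/L}$. Fix $\eta$ so that this is less than half the radius of $\mathcal U$. Choose a large $t_0$ at which the trajectory with $\tau=0$ is within half that radius of the center and has $f<\eta$.

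For small $\tau$, continuity gives the same properties at time $\tau+t_0$, and no layer has been singular before then. The trajectory then stays in $\mathcal U$ until $f=-\eta$. By (9), this takes time at most
$$
C\int_{\mathbb R}\frac{df}{|f|^{2-2/L}+\delta^{L-1}}\le C\delta^{1-L/2}.
$$
Lemma 5 completes the upper bound.

*Step 4: the lower bound.* Let $\xi=|x|$, which is positive by Step 2. The submersion property and $|\nabla p|\le C\xi^{L-1}$ give $\dot q\le-c|y|^2+C|y|\xi^{L-1}$ in $\mathcal U$. Hence
$$
\dot q\le-c_1q+C_1\xi^{2L-2},\qquad |\dot\xi|\le C(\sqrt q+\xi^{L-1}).
$$
Put $\kappa=2C_1/c_1$. Where $q=\kappa\xi^{2L-2}$, we have $\dot q\le-c_1q/2$, while $|\frac d{dt}\kappa\xi^{2L-2}|\le C\xi^{L-2}q$. So the inequality $q<\kappa\xi^{2L-2}$ is preserved in $\mathcal U$, provided $\mathcal U$ was chosen small enough.

For $\tau=0$, $q$ decays exponentially by Lemma 4, while $\xi\ge c/t$ by (6). If $t_0$ is large, the inequality therefore holds at time $\tau+t_0$ for all small $\tau$. From then on $|\dot\xi|\le C\xi^{L-1}$ in $\mathcal U$, so $\xi^{2-L}$ grows at most linearly.

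Some layer must become singular before $f$ becomes negative. At that moment, Step 2 gives $\xi\le C\sqrt\delta$. Hence $T(\tau)\ge c\delta^{1-L/2}$ for small $\tau$. ∎

### A.3 Proof of Theorem 1

Let $Z=\operatorname{diag}(1,-1)$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. After an orthogonal change of basis,
$$
\Phi=\rho e^{\phi J}+\beta Z,\qquad 0\le\phi\le\pi,\quad 0\le\rho<\beta .
$$
The inequality $\rho<\beta$ expresses $\det\Phi<0$. The singular values of $\Phi$ are $\beta\pm\rho$.

(a) We have $Z\Phi^\top Z=\Phi$. So the isometry $(W_l)_l\mapsto(ZW_{L+1-l}^\top Z)_l$ preserves the loss. It also commutes with averaging over layers and fixes the initialization. Hence $\det W_l=\det W_{L+1-l}$ at all times, and $\det P\ge0$ if $L$ is even.

If $\Phi$ is symmetric, all layers remain equal and diagonal. Their entries solve $\dot w_i=w_i^{L-1}(\Phi_{ii}-w_i^L)$ and stay positive.

(b) Now $\rho>0$ and $0<\phi<\pi$, so $\Phi$ is simple. For $\tau=0$, take $O_l=e^{\theta_lJ}$ with $\theta_l(0)=0$ and $\theta_{L-l}=-\theta_l$. Then $\tilde M=\rho e^{(\phi-2\theta_L)J}+\beta Z$, and the frame equations in (7) become
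$$
\dot\theta_l=\rho\sin(\phi-2\theta_L)\,\frac{s_1^ls_2^{L-l}-s_1^{L-l}s_2^l}{s_1^2-s_2^2}.
$$
The quotient extends smoothly to $s_1=s_2>0$ and changes sign under $l\mapsto L-l$. So these equations describe the flow from time zero.

The angle $\theta_L$ increases and stays below $\phi/2$. By Lemma 2, the skew part of $\tilde M$ tends to zero. Thus $\theta_L\to\phi/2$ and $\tilde M\to\operatorname{diag}(\rho+\beta,\rho-\beta)$, which shows that $(\Phi,I)\in\mathcal G$. For $L/2<l\le L$ we have $0<\dot\theta_l\le\dot\theta_L$, so $\theta_l(\infty)\in(0,\pi/2)$.

By (3), we take $\delta=\tau^2$ and
$$
D_1=[\Phi^\top,\Phi]=-4\beta\rho\sin\phi\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$
Then $n_l^\top D_1n_l=4\beta\rho\sin\phi\,\sin2\theta_l(\infty)$, which is negative for $l<L/2$ and positive for $l>L/2$. Since $L$ is odd, $\gamma$ has its unique minimum at $(L+1)/2$. Lemma 6 finishes the proof. ∎

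### A.4 Proof of Theorem 2

For almost every pair with $\det\Phi>0$, the flow with $\tau=0$ reaches $\mathcal R<\sigma_d^2/4$ in finite time. By continuity, so does the flow with small $\tau$, and Lemma 5 applies.

For $\det\Phi<0$, it suffices to treat almost every point of $\mathcal G$. By (2), we use Lemma 6 with $\delta=\tau$ and $D_1=\frac1L[W_0^L,\Phi-\Phi^\top]$. For $i<j$, put $\Pi=\sum_{l=i}^{j-1}n_ln_l^\top$. Then
$$
\gamma_j-\gamma_i=\frac1L\operatorname{tr}\big([\Pi,W_0^L](\Phi-\Phi^\top)\big). \tag{10}
$$
By Lemma 4, this is an analytic function on the connected open set $\mathcal G$. We show that it is not identically zero.

Choose $m_1>\dots>m_{d-1}>-m_d>0$ and small numbers $s,\epsilon>0$. Let
$$
W_0=\operatorname{diag}(m_1^{1/L},\dots,m_{d-1}^{1/L},s),\qquad \Phi'=\operatorname{diag}(m_i)+\epsilon(e_1e_d^\top+e_de_1^\top).
$$
This pair lies in one of the neighborhoods constructed in Lemma 4. Solve (7) with $O_l(0)=I$. The only nonzero entries of $z$ are $z_{1d}=z_{d1}$. They satisfy a scalar homogeneous linear equation, so they stay positive, and they are $O(\epsilon e^{-ct})$.

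It follows that $(\Theta_l)_{1d}<0$ for all $l$ and $t$. Each $O_l(\infty)$ is therefore a rotation of the $(1,d)$ plane through a nonzero angle of size $O(\epsilon)$, and all these angles have the same sign. Hence $\Pi_{1d}\ne0$, and the skew matrix $X=[\Pi,W_0^L]$ is nonzero.

At $\Phi=\Phi'+\alpha X$, the function (10) equals $-2\alpha|X|^2/L+O(\alpha^2)$, which is nonzero for small $\alpha\ne0$. Its zero set is thus null. So the $\gamma_l$ are distinct almost everywhere on $\mathcal G$, and Lemma 6 gives the theorem. ∎

### A.5 Proof of Theorem 3

All constants are now independent of $L$. We first bound the unshared phase.

**Lemma 7.** *Fix a simple $\Phi$ and a number $\mathcal R_0$. There are $c,L_0>0$ and $\mu_0\in(0,1/4]$ with the following property. Let $L\ge L_0$, and start the unshared flow at $(W,\dots,W)$, where $|W-I|\le\mu$, $0<\mu\le\mu_0$, and the loss is at most $\mathcal R_0$. Then all layers stay invertible up to time $\exp\big(c\sqrt L\min(\sqrt L,1/\mu)\big)$.*

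*Proof.* Let $h=\min_{\mathcal J}|\mathcal R-\mathcal R_{\mathcal J}|$, and let $\varrho$ be the spectral radius of $P^\top E$. We claim that
$$
h\le C(\varrho+g^{1+1/d})\qquad\text{whenever }\mathcal R\le\mathcal R_0. \tag{11}
$$
Away from the points $P_{\mathcal J}$ this follows from compactness. Near $P_{\mathcal J}$, the matrix $-P^\top E$ is similar to $\Sigma F$, which has norm at most $g$. Its block $\Sigma_sF_{sb}$ is $O(g^2)$ by Lemma 1, and deleting this block leaves a block triangular matrix.

For $d\times d$ matrices $A$ and $A'$, each eigenvalue of $A'$ lies within $(\|A\|+\|A'\|)^{1-1/d}\|A-A'\|^{1/d}$ of an eigenvalue of $A$ (Bhatia, 1997, Theorem VIII.1.1). So the eigenvalues of $\Sigma_sF_{ss}$ have modulus at most $\varrho+Cg^{1+1/d}$. Lemma 1 now gives (11).

Let $v=|\nabla\mathcal R|$ and $\ell(t)=\int_0^tv$. The imbalances have trace zero, so all layers have the same Frobenius norm. While $\ell\le\sqrt L$, some layer has moved by at most $1$, so this norm is at most $\sqrt d+2$.

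We have $W_1^\top G_1=P^\top E$ and $G_LW_L^\top=EP^\top$, so $g\le Cv$. Moreover, each of the $L$ matrices $W_l^\top G_l$ has the same eigenvalues as $P^\top E$, so $\varrho\le Cv/\sqrt L$. By (11),
$$
\frac1v\le C\Big(\frac1{\sqrt L\,h}+h^{-d/(d+1)}\Big).
$$
On the part of $[0,t]$ where $h\ge1/(2+t)$, the length is $\int|d\mathcal R|/v$, which we bound by this inequality. On the rest, the loss drops by at most $2^{d+1}/(2+t)$ in total, so Cauchy–Schwarz bounds the length by a constant. Therefore
$$
\ell(t)\le C+C\log(2+t)/\sqrt L\qquad\text{while }\ell(t)\le\sqrt L. \tag{12}
$$

The imbalance $[(W-I)^\top,W-I]$ has spectral norm at most $\mu^2$. If layer $j$ is singular, Weyl's inequality gives $\sigma_{\min}(W_l)^2\le|l-j|\mu^2$. So at least $\min(L,1/(4\mu^2))$ layers have $\sigma_{\min}\le1/2$, and each of them has moved by at least $1/4$. By that time $\ell$ has reached the value $\frac18\min(\sqrt L,1/\mu)$. Apply (12) when it first does so, with $L_0$ large and $\mu_0$ small. ∎

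**Proof of (b).** Since $\|W_0^L\|\le e^r$, the initial loss is at most a constant $\mathcal R_0$. During sharing, $-\dot{\mathcal R}=L|\dot W|^2$. Cauchy–Schwarz gives, for $t\le\tau$,
$$
|W(t)-I|\le r/L+\sqrt{\tau\mathcal R_0/L}\le C\sqrt{(1+\tau)/L}.
$$
This is at most $\mu_0$ if $\tau\le cL$ and $L$ is large. So $\det P>0$ during sharing, and Lemma 7 applies afterwards.

**Proof of (a).** We will show that the shared flow satisfies
$$
|W(t)-I|\le C\log(2+Lt)/L \tag{13}
$$
for as long as $|W-I|\le1/4$. For large $L$, this gives $|W(t)-I|\le CL^{-1/4}$ up to time $\min(\tau,\exp(L^{3/4}))$. If $\tau\ge\exp(L^{3/4})$, there is no escape before $\exp(L^{3/4})$. Otherwise, Lemma 7 with $\mu=CL^{-1/4}$ gives the theorem.

To prove (13), put $A=L(W-I)$ and $u=Lt$. Then
$$
dA/du=-\bar G,\qquad d\mathcal R/du=-|\bar G|^2 .
$$

*Step 1: reaching the saddle.* The unique closest matrix to $\Phi_0$ with nonnegative determinant is $P_*=\operatorname{diag}(m_1,\dots,m_{d-1},0)$. Fix a small neighborhood $\mathcal N$ of $P_*$. For small $\eta$ and $r$, the conditions $\det P\ge0$ and $\mathcal R\le m_d^2/2+\eta$ imply $P\in\mathcal N$.

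When $\Phi=\Phi_0$ and $W_0=I$, the product is diagonal, with $dp_i/du=p_i^{2-2/L}(m_i-p_i)$. For $i<d$, $p_i\to m_i$ at a rate uniform in $L$. The last entry satisfies $-Cp_d\le dp_d/du\le-|m_d|p_d^2$. So there is a $u_0$, independent of $L$, at which $\mathcal R\le m_d^2/2+\eta/2$, and $|A|\le C$ on $[0,u_0]$.

On bounded sets, $\bar G$ and $\mathcal R$ are Lipschitz in $(A,\Phi)$ uniformly in $L$. By Grönwall's inequality, for small $r$ every allowed pair $(\Phi,W_0)$ has $|A|\le C$ on $[0,u_0]$ and $\mathcal R\le m_d^2/2+\eta$ at $u_0$. From then on $P\in\mathcal N$, as long as $|W-I|\le1/4$.

*Step 2: a lower bound on the averaged gradient.* In $\mathcal N$ we can write $P=X\Lambda X^{-1}$, with $X$ close to $I$ and separated real eigenvalues $\lambda_i$. The matrix $W$ commutes with $P$, so it is diagonal in the same basis. Put $\tilde E=X^{-1}E^\top X$. Since $\bar G^\top=\frac1L\sum_lW^{l-1}E^\top W^{L-l}$, we have
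$$
[A,\bar G^\top]=[P,E^\top],\qquad (X^{-1}W\bar G^\top X)_{ii}=\lambda_i\tilde E_{ii}.
$$
Let $a=1+|A|$. The first identity bounds the off-diagonal entries of $\tilde E$ by $Ca|\bar G|$. The second gives $|\lambda_i\tilde E_{ii}|\le C|\bar G|$. Together they give $g\le Ca|\bar G|$. Since $\tilde E_{dd}$ is close to $|m_d|$, we also have $\sigma_{\min}(P)\le|\lambda_d|\le C|\bar G|$.

Put $f=\mathcal R-\sigma_d^2/2\ge0$. The only zero of $g$ in the closure of $\mathcal N$ is $P_{\{1,\dots,d-1\}}$. Lemma 1 and compactness therefore give
$$
f\le C\big(\sigma_{\min}(P)+g^2\big)\le C\big(|\bar G|+a^2|\bar G|^2\big).
$$

*Step 3: integration.* The last inequality implies $1/|\bar G|\le C(f^{-1}+af^{-1/2})$. Hence
$$
\frac{da}{du}\le|\bar G|\le C\big(f^{-1}+af^{-1/2}\big)\Big(-\frac{df}{du}\Big).
$$
Fix a final time $u_1\ge u_0$. Since $f^{-1/2}$ is integrable at zero, Grönwall's inequality gives $a\le C\log(2+u_1)$ while $f\ge1/(2+u_1)$. Once $f$ is smaller, Cauchy–Schwarz shows that $a$ increases by at most $\sqrt{u_1/(2+u_1)}\le1$ before time $u_1$. This proves (13). ∎
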